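\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\cqd}{\hfill\rule{2mm}{2mm}\medskip}
\newcommand{\pf}{\noindent{\bf Proof: }}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\be}{\bar\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newtheorem{prop}{Proposition}
\newtheorem{teor}{Theorem}
\newtheorem{lema}{Lemma}
\numberwithin{equation}{section}
\title{Likelihood inference in autoregressive models with Markov regime without stationarity or moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We find the limit law of the maximum likelihood estimator in Gaussian autoregressions of any order with a hidden Markov regime, with no stability or moment condition. The process may have infinite variance, a zero Lyapunov exponent or exponential growth. Only an explicit closed null set of coefficients is excluded. The error in the slopes has order $N^{-1/2}$, $(N\log N)^{-1/2}$, $N^{-1/\kappa}$, $e^{-\Theta(\sqrt N)}$ or $e^{-\Theta(N)}$, according to the case. In every case the usual $t$-ratios are asymptotically normal and likelihood ratio statistics are asymptotically $\chi^2$. In particular, testing for a unit root in one regime requires no nonstandard tables.

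\noindent\textbf{Keywords:} Markov switching, explosive regime, heavy tails, Wilks' theorem, products of random matrices.
\end{abstract}

\section{Introduction}
This paper studies autoregressions with Markov regime in which any of the regimes may be unstable. It has three aims:
\begin{itemize}
\item to prove that the maximum likelihood estimator (MLE) is consistent whether or not a stationary solution exists;
\item to find its rate of convergence and its limit law;
\item to show that likelihood ratio tests keep their $\chi^2$ limits, so that they can be used without knowing whether the process is stable.
\end{itemize}

The model, abbreviated AR-MR, is
\begin{equation}\label{model}
Y_n=\rho_{X_n}^tU_{n-1}+b_{X_n}+\sigma_{X_n}\eps_n,\qquad U_n=(Y_n,\ldots,Y_{n-p+1})^t .
\end{equation}
Here $\{X_n\}$ is an unobserved Markov chain on $\{1,\ldots,m\}$, $m\ge2$, with transition matrix $A=(a_{ij})$. The $\eps_n$ are i.i.d.\ $\mathcal N(0,1)$ and independent of the chain.

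Such models have been standard in econometrics since Hamilton \cite{Ham}. One reason for using them is that a regime can have a unit or explosive root. The bubble test of Hall, Psaradakis and Sola \cite{HPS} rests on this feature, and its critical values are found by simulation.

Consistency of the MLE in the stable case is due to Francq and Roussignol \cite{FR} and to Krishnamurthy and Ryd\'en \cite{KR}. Asymptotic normality was proved by Douc, Moulines and Ryd\'en \cite{DMR}, and extended by Kasahara and Shimotsu \cite{KS} and by Pouzo, Psaradakis and Sola \cite{PPS}. These limit theorems require an invariant law with finite Fisher information, which in (\ref{model}) means at least a finite variance. The nonstationarity allowed in \cite{DMR} concerns only the initial law.

R\'{\i}os and Rodr\'{\i}guez \cite{RR} use \cite{DMR} to obtain a $\chi^2$ test on the slopes. Their stability condition permits an explosive regime, and their last simulation has one, with slopes $-0.7$ and $1.08$. The slopes are recovered very accurately. Yet that process has infinite variance (Appendix B), so none of these limit theorems applies to it. Power tails of this kind are typical of explosive regimes \cite{Kes,deS}. This example is our starting point.

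With a single regime the unstable theory is classical \cite{And,DF,CW}, and the $\chi^2$ limit fails at a unit root. Random coefficients are known to remove such failures in some first order models: see Jensen and Rahbek \cite{JR} for ARCH and Aue and Horv\'ath \cite{AH} for random coefficient autoregression. There the conditional variance in the quasi-likelihood grows with the past observation, and the rate remains $\sqrt N$. In (\ref{model}) the conditional law is a mixture, the information is random, and a few observations may carry most of it. We know of no earlier limit law for the MLE in (\ref{model}) outside the finite variance case.

Our proof rests on two facts. The observations that carry the information on the slopes also reveal their regimes. Moreover, the noise at those times has a negligible effect on the regressors, so the score of the slopes is nearly Gaussian given everything else.

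Section 2 contains the assumptions and the results that we quote. Section 3 treats the MLE and Section 4 the tests. Lemma 1, which describes the regressors, is proved in Appendix A. Appendix B returns to the example of \cite{RR}.

\section{Notation and assumptions}
The integers $m$ and $p$ are known. The vector $U_0$ is fixed and $X_1$ is uniform, so the likelihood is invariant under relabelling of the regimes. The true parameter is $\psi_0=(\eta,\rho)$, where $\eta=(A,b,\sigma)$, $\rho=(\rho_1,\ldots,\rho_m)$, and $A$ is parametrized by its off-diagonal entries. A general parameter $\psi=\psi_0+h$, $h=(h_\eta,h_\rho)$, has primed coordinates. For a small $\delta>0$ let
$$\Psi=\{\psi:\ a'_{ij}\ge\delta,\ \ \delta\le\sigma'_i\le1/\delta,\ \ |b'_i|,|\rho'_i|\le1/\delta\}.$$
The MLE $\hat\psi$ maximizes the log-likelihood $l(\psi)$ of $Y_1,\ldots,Y_N$ over $\Psi$.

Let $B_i$ be the companion matrix with first row $\rho_i^t$, and let $e=(1,0,\ldots,0)^t$. Then
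$$U_n=\Pi_{0,n}U_0+\sum_{r=1}^n\Pi_{r,n}\,e\,(b_{X_r}+\sigma_{X_r}\eps_r),\qquad \Pi_{r,n}=B_{X_n}\cdots B_{X_{r+1}}.$$
Put $\gamma=\lim n^{-1}\EE\log\|\Pi_{0,n}\|$ and $\Lambda(s)=\lim n^{-1}\log\EE\|\Pi_{0,n}\|^s$ for $s>0$. The function $\Lambda$ is convex, and it is negative near $0$ if $\gamma<0$. There are three cases.
\begin{enumerate}
\item[I.] $\Lambda(2)<0$. There is a stationary solution with a moment of order greater than $2$.
\item[II.] $\gamma<0\le\Lambda(2)$. There is a stationary solution, and $\Lambda$ has a unique zero $\kappa\in(0,2]$. We set $c_N=N^{2/\kappa}$ if $\kappa<2$, and $c_N=N\log N$ if $\kappa=2$.
\item[III.] $\gamma\ge0$.
\end{enumerate}

We always assume the following.
\begin{enumerate}
\item[(C1)] $\psi_0$ is an interior point of $\Psi$.
\item[(C2)] The triples $(\rho_i,b_i,\sigma_i)$ are distinct.
\end{enumerate}
In cases II and III we also assume:
\begin{enumerate}
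\item[(C3)] The vectors $\rho_i$ are distinct. If $p=1$, they are not all of modulus one. If $p\ge2$, the polynomials $\phi_i(z)=1-\sum_k\rho_{i,k}z^k$
\begin{enumerate}
\item have degree $p$, with leading coefficients not all of the same modulus;
\item have no root common to all of them;
\item are not all polynomials in $z^d$ for any $d\ge2$.
\end{enumerate}
\end{enumerate}
Condition (C3) removes a closed set of Lebesgue measure zero. It allows roots on both sides of the unit circle and on the circle itself. Our limits are for fixed $\psi_0$, and we make no claim on the excluded set.

The letters $c,C>0$ and $\theta\in(0,1)$ denote constants that may change from line to line. ``With high probability'' (w.h.p.) means with probability tending to one. Unspecified sums run over $1\le n\le N$, and $\be_n=1+|\eps_n|$. In cases I and II the stationary law of $(X_p,U_p)$ has a positive density. Hence the law of $(X_n,U_n)_{n\ge p}$ is absolutely continuous with respect to the stationary one, and statements of convergence or boundedness in probability may be proved under stationarity.

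A semigroup of invertible matrices is \emph{strongly irreducible} if it preserves no finite union of proper nonzero subspaces. It is \emph{proximal} if one of its elements has a simple eigenvalue strictly larger in modulus than all the others. We quote the following results.

\begin{prop}\label{quoted}
Let $(M_k,Q_k)$ be i.i.d.\ in $GL_p(\RR)\times\RR^p$, $p\ge2$. Suppose that the support of $M_1$ generates a strongly irreducible proximal semigroup, and that $\bar M=\max(\|M_1\|,\|M_1^{-1}\|)$ has a finite moment of some positive order. Let $P_k=M_k\cdots M_1$ have Lyapunov exponent $\gamma_M$.
\begin{enumerate}
\item[i)] (\cite[Lemma 14.11]{BQ}, in the form \cite[Proposition 2.1]{DKW}.) There are $c,j_0$ such that $\PP(|v^tP_ku|\le e^{-j}|P_ku|)\le e^{-cj}$ for all $k\ge j\ge j_0$ and all unit vectors $u,v$.
\item[ii)] (\cite{LP,CDJ}.) For $u\ne0$, the sequence $\log|P_ku|-k\gamma_M$ satisfies Donsker's invariance principle with a positive variance.
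\item[iii)] (\cite[Theorems A and C, Sections 2--3]{GL}.) Suppose that $\gamma_M<0$, that $\lim_k(\EE\|P_k\|^\kappa)^{1/k}=1$ for some $\kappa>0$, and that $\EE(\|M_1\|^\kappa\bar M^t+|Q_1|^{\kappa+t})<\infty$ for some $t>0$. Suppose also that no point is almost surely fixed by $u\mapsto M_1u+Q_1$. Then $U=\sum_kM_1\cdots M_{k-1}Q_k$ satisfies $x^\kappa\PP(|U|>x)\to C\in(0,\infty)$. The law of $U/|U|$ given $|U|>x$ converges to a law that charges no hyperplane.
\end{enumerate}
\end{prop}

\section{Estimation for fixed $m$}
Let
$$G_i=\sum_{X_n=i}U_{n-1}U_{n-1}^t,\qquad S_i=\sum_{X_n=i}U_{n-1}\eps_n,\qquad J_\rho=\mathrm{diag}(\sigma_i^{-2}G_i)_{i\le m}.$$

\begin{teor}\label{main}
Assume (C1), (C2) and, in cases II and III, (C3). After relabelling, $\hat\psi\to\psi_0$ in probability. There is a nonrandom positive definite matrix $I$ such that the following hold, with $J=NI$ in case I and $J=\mathrm{diag}(NI,J_\rho)$ in cases II and III.
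\begin{enumerate}
\item[i)] $J^{1/2}(\hat\psi-\psi_0)\Rightarrow\mathcal N(0,\Id)$.
\item[ii)] The observed information $\hat J=-\nabla^2l(\hat\psi)$ satisfies $J^{-1/2}\hat JJ^{-1/2}\to\Id$ in probability. For each coordinate $k$,
$$(\hat\psi-\psi_0)_k\big/\sqrt{(\hat J^{-1})_{kk}}\Rightarrow\mathcal N(0,1).$$
\item[iii)] In case II, $\sqrt{c_N}\,|\hat\rho-\rho|$ is bounded away from $0$ and $\infty$ in probability. In case III,
$$-\frac{\log|\hat\rho-\rho|}{\sqrt N}\Rightarrow\varsigma\max_{t\le1}|\mathcal B_t|\quad\mbox{if }\gamma=0,\qquad
-\frac{\log|\hat\rho-\rho|}{N}\Rightarrow\gamma\quad\mbox{if }\gamma>0,$$
where $\varsigma>0$ is a constant and $\mathcal B$ is a standard Brownian motion.
\end{enumerate}
In case III, $I$ is the information for $(A,b,\sigma)$ when the regimes are observed.
\end{teor}

Under stronger moment conditions case I is contained in \cite{DMR}. Cases II and III are the substance of the theorem.

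\subsection{The regressors}
In this subsection we are in case II or III. Define
$$\lambda_N=\min_i\ \min_{|v_1|=\cdots=|v_m|=1}\ \sum_{X_n=i}\min_j\,(v_j^tU_{n-1})^2 .$$
This is a lower bound for the eigenvalues of every $G_i$. Call $u$ \emph{$\tau$-separated} if $|(\rho_i-\rho_j)^tu|\ge\tau|u|$ for all $i\ne j$. Given $\tau_N$, call the time $n$ \emph{separated} if $U_{n-1}$ is $\tau_N$-separated, and \emph{clear} if in addition $\tau_N|U_{n-1}|\ge N$. Put
$$V_n=\tau_N^{-1}+|U_{n-1}|\,\one\{n\mbox{ is not separated}\},\qquad s_n=\sum_{r=0}^n\|\Pi_{r,n}\|.$$

\begin{lema}\label{design}
There are nonrandom $\tau_N\in(0,1]$, $v_N$ and $K_N$ with the following properties.
\begin{enumerate}
\item[a)] $\sum V_n^2\le v_N$ w.h.p., and $v_N=o_P(\lambda_N)$. In particular $N/\tau_N^2=o_P(\lambda_N)$.
\item[b)] $G_i^{-1/2}\sum_{X_n=i}U_{n-1}=o_P(\sqrt N)$.
\item[c)] With $H=\{1\le n\le N:s_{n-1}>K_N\}$,
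$$\Xi_N:=NK_N^2+\sum_{r\in H}\sum_{n=r}^N\|\Pi_{r,n}\|^2=o_P(\lambda_N).$$
\item[d)] In case II, $c_N/\lambda_N$ and $\sum|U_{n-1}|^2/c_N$ are $O_P(1)$.
\item[e)] In case III, $\tau_N^{-1}$ and $v_N$ are powers of $N$, all but $o_P(N)$ times are clear, and $\log\sum|U_{n-1}|^2=\log\lambda_N+O_P(\log N)$. Also $(2\sqrt N)^{-1}\log\lambda_N\Rightarrow\varsigma\max_{t\le1}|\mathcal B_t|$ if $\gamma=0$, and $(2N)^{-1}\log\lambda_N\Rightarrow\gamma$ if $\gamma>0$.
\end{enumerate}
\end{lema}

Let $Z_N=(G_i^{-1/2}S_i)_{i\le m}$. We regard it as a function of $(X,Y)$, with $\eps_n$ the residual computed at $\psi_0$. Let $\PP_{N,t}$ be the law of $(X,Y)$ up to time $N$ under $(\eta+t/\sqrt N,\rho)$.

\begin{lema}\label{decouple}
Fix $t$. Under $\PP_{N,t}$ there are a random positive definite matrix $\tilde J$ and a standard normal vector $\tilde Z$, independent of each other, such that $Z_N-\tilde Z\to0$ and $J_\rho^{-1/2}\tilde J^{1/2}\to\Id$ in probability.
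\end{lema}

\pf First let $t=0$. The set $H$ depends only on $X$. Remove the noise at the times in $H$ by setting
$$\tilde U_{n-1}=\one_H(n)\Big(U_{n-1}-\sum_{r\in H,\,r<n}\Pi_{r,n-1}\,e\,\sigma_{X_r}\eps_r\Big).$$
Define $\tilde G_i,\tilde S_i,\tilde J$ with $\tilde U$ in place of $U$. Since $\EE(|U_n|^2|X)\le Cs_n^2$, we have
$$\EE\Big(\sum|U_{n-1}-\tilde U_{n-1}|^2\,\Big|\,X\Big)\le C\,\Xi_N .$$
The same bound holds for $\EE(|S_i-\tilde S_i|^2|X)$, by orthogonality of martingale differences. By Lemma \ref{design}c, $S_i-\tilde S_i=o_P(\sqrt{\lambda_N})$.

In the Hilbert--Schmidt norm, $\|(D^tD)^{1/2}-(\tilde D^t\tilde D)^{1/2}\|\le\sqrt2\,\|D-\tilde D\|$ for any matrices $D,\tilde D$ of the same size \cite{AY}. Applied to the design matrices, this gives $\|G_i^{1/2}-\tilde G_i^{1/2}\|=o_P(\sqrt{\lambda_N})$. Hence $G_i^{-1/2}\tilde G_i^{1/2}\to\Id$.

The $\tilde U_n$ are functions of $X$ and $(\eps_r)_{r\notin H}$. Given these variables, $\tilde Z=(\tilde G_i^{-1/2}\tilde S_i)_i$ is exactly standard normal. On the negligible event that $\tilde J$ is singular, replace $\tilde J$ by $\Id$ and $\tilde Z$ by an independent normal vector. This proves the case $t=0$.

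For general $t$, the likelihood ratio of $\PP_{N,t}$ to $\PP_{N,0}$ is that of a positive finite Markov chain together with $m$ Gaussian location-scale samples. These laws are therefore contiguous, and Lemma \ref{design}b,c holds under $\PP_{N,t}$. The argument above then applies to the true noise $\eps'_n$. On $\{X_n=i\}$ we have $\eps_n=(1+O(N^{-1/2}))\eps'_n+O(N^{-1/2})$, with coefficients that do not depend on $n$. By Lemma \ref{design}b, replacing $\eps'$ by $\eps$ changes $Z_N$ by $o_P(1)$.\cqd

\subsection{The filter}
In case I we put $\tau_N=1$ and declare no time separated, so that $V_n=1+|U_{n-1}|$.

Let $r_{n,j}=Y_n-b'_j-\rho_j'^{\,t}U_{n-1}$, let $f_{n,j}$ be the $\mathcal N(0,\sigma_j'^2)$ density at $r_{n,j}$, and let $w_{n,j}=f_{n,j}/\sum_kf_{n,k}$. The prediction filter starts from the uniform law $\pi_1$ and satisfies
\begin{equation}\label{filter}
\pi_{n+1}(j)=\sum_i\pi_n(i)w_{n,i}\,a'_{ij}\Big/\sum_i\pi_n(i)w_{n,i}\ \ge\ \delta .
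\end{equation}
We have $l=\sum\ell_n$ with $\ell_n=\log\sum_j\pi_n(j)f_{n,j}$. Thus
\begin{equation}\label{split}
l=l^c+R,\qquad l^c=\sum\log f_{n,X_n},\qquad R=\Phi-\sum\log w_{n,X_n},
\end{equation}
where $\Phi=\sum\log\langle\pi_n,w_n\rangle$. We view $\Phi$ as a function of $N$ separate inputs $x_n=(w_n,A')$. Each ranges over a compact convex set, however large the observations are. The next lemma is a form of the usual forgetting property \cite{LM,DMR}.

\begin{lema}\label{forget}
For $k\le3$ and $n_1\le\cdots\le n_k$, the derivatives of $\pi_n$ and $\Phi$ with respect to $x_{n_1},\ldots,x_{n_k}$ are bounded by $C\theta^{n-n_1}$ and $C\theta^{n_k-n_1}$ respectively. The initial value $\pi_1\ge\delta$ may be counted as an input with index $0$.
\end{lema}

\pf Use the coordinates $\log\pi$ modulo constants, with the oscillation norm. The Jacobian of (\ref{filter}) is the stochastic matrix whose row $j$ is proportional to $(\pi(i)w_ia'_{ij})_i$. Every row dominates $\delta\,\pi(i)w_i/\langle\pi,w\rangle$, so the Jacobian has norm at most $1-\delta$. All other derivatives of the recursion up to order three are bounded.

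Differentiate the recursion $k$ times. After time $n_1$, each forcing term contains a lower order derivative of $\pi$ involving $x_{n_1}$. Induction on $k$, with a slightly larger $\theta$ at each step, gives the first bound. Summing over $n\ge n_k$ gives the second.\cqd

Put $z_n=(x_n,\log w_{n,X_n})$ and $\alpha_n(h)=\be_n^3\,(|h_\eta|+|h_\rho|V_n)$.

\begin{lema}\label{point}
There is $c_0>0$ with the following property. If $\psi=\psi_0+h\in\Psi$ and $|h_\rho|V_n\le c_0$, then
\begin{equation}\label{zder}
|\nabla^kz_n(\psi)[g_1,\ldots,g_k]|\le C\alpha_n(g_1)\cdots\alpha_n(g_k),\qquad k\le3 .
\end{equation}
Consequently, with derivatives taken at $\psi_0$,
\begin{equation}\label{hess}
|\nabla^2R[g,g']|\le C\Big(\sum\alpha_n(g)^2\Big)^{1/2}\Big(\sum\alpha_n(g')^2\Big)^{1/2},
\end{equation}
and, whenever $\psi_0+h\in\Psi$ and $|h_\rho|\le c_0\tau_N$,
\begin{equation}\label{taylor}
\big|R(\psi_0+h)-R(\psi_0)-\nabla R[h]-\tfrac12\nabla^2R[h,h]\big|\le C\sum\alpha_n(h)^2\min(1,\alpha_n(h)).
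\end{equation}
\end{lema}

\pf By polarization it suffices to take one direction $g$. Drop the index $n$ and write $i=X_n$, $U=U_{n-1}$ and $D=|g_\eta|+|g_\rho||U|$.

The vector $w$ and the number $\log w_i$ are functions of $y_j=\log(f_j/f_i)$, $j\ne i$. Any of their partial derivatives that involves $y_j$ is bounded by $Cw_j$. The derivative of order $a\le3$ of $y_j$ in the direction $g$ is at most $C(1+r_i^2+r_j^2)D^a$. So the derivatives of order $k$ of $w$ and $\log w_i$ are at most
\begin{equation}\label{wj}
C\sum_{j\ne i}w_j\,(1+r_i^2+r_j^2)^kD^k,\qquad\mbox{where }\ w_j\le\min\big(1,Ce^{Cr_i^2-cr_j^2}\big).
\end{equation}
This is at most $C(1+r_i^2)^kD^k$. Moreover $|r_i|\le C\be+|h_\rho||U|$.

If the time is not separated, then $|U|\le V$, and (\ref{zder}) follows. If it is separated and $\tau_N|U|\le C_1\be$, then $|U|\le C_1\be V$, and (\ref{zder}) follows again. In the remaining case, for $C_1$ large and $c_0$ small, every $j\ne i$ satisfies
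\begin{equation}\label{far}
|r_j|\ge\tau_N|U|/2,\qquad|r_i|\le|r_j|,\qquad w_j\le Ce^{-cr_j^2}.
\end{equation}
Then $D\le(1+2|r_j|)(|g_\eta|+|g_\rho|V)$, and the factor $w_j$ in (\ref{wj}) absorbs all powers of $r_j$. This proves (\ref{zder}). The chain rule and Lemma \ref{forget} give (\ref{hess}).

For (\ref{taylor}), let $\Delta$ denote the increment from $\psi_0$ to $\psi_0+h$, and let dots denote derivatives at $\psi_0$ in the direction $h$. With $\alpha=\alpha_n(h)$ and $\bar\alpha=\min(1,\alpha)$ we claim that
$$|\Delta x_n|\le C\bar\alpha,\qquad|\Delta x_n-\dot x_n|\le C\alpha\bar\alpha,\qquad|\Delta z_n-\dot z_n-\tfrac12\ddot z_n|\le C\alpha^2\bar\alpha .$$
If $|h_\rho|V_n\le c_0$, this follows from (\ref{zder}) along the segment and the boundedness of $x_n$. Otherwise $n$ is not separated and $\alpha\ge c_0$. We then use (\ref{zder}) at $\psi_0$ only, together with $|\log w_i|\le C(1+r_i^2)\le C\alpha^2$ at both ends of the segment.

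Now expand $\Phi$ to second order in the $\Delta x_n$. By Lemma \ref{forget} the remainder is at most $C\sum|\Delta x_n|^3$. Insert the three bounds. Each error term involving two times $n,n'$ is at most $C\theta^{|n-n'|}$ times the larger of the two values of $\alpha^2\bar\alpha$. This gives (\ref{taylor}).\cqd

In case III we shall also use a consequence of (\ref{far}). W.h.p.\ $\max\be_n\le\log N$. On that event, at every clear time and uniformly over $\psi\in\Psi$ with $|h_\rho|\le c_0\tau_N$,
\begin{equation}\label{clear}
1-w_{n,X_n}=O(e^{-N}),\qquad\nabla_\eta w_n=O(e^{-N}).
\end{equation}

\subsection{The parameters with rate $\sqrt N$}
Let $\beta$ stand for the whole parameter in case I, and for $\eta$ in cases II and III.

\begin{lema}\label{regular}
There is a positive definite $I$ such that $-N^{-1}\nabla_\beta^2l(\psi_0)\to I$ in probability and $\Delta_N:=(NI)^{-1/2}\nabla_\beta l(\psi_0)\Rightarrow\mathcal N(0,\Id)$. In case III, $I$ is the information with observed regimes.
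\end{lema}

\pf Lemmas \ref{forget} and \ref{point} give $|\nabla^k_\beta\ell_n|\le C\sum_{r\le n}\theta^{n-r}d_r^k$ for $k=1,2$. Here $d_r=\be_r^3V_r$ in case I and $d_r=\be_r^3$ otherwise. The $d_r$ are bounded in $L^s$ for some $s>2$. Both $\xi_n=\nabla_\beta\ell_n$ and $\nabla_\beta^2\ell_n+\xi_n\xi_n^t$ are martingale differences. By the martingale central limit theorem and law of large numbers, it suffices to show that $N^{-1}\sum\xi_n\xi_n^t\to I>0$.

In cases I and II, start the filter in the remote past of the stationary process. By Lemma \ref{forget} this defines stationary ergodic versions of $\pi_n$, $\ell_n$ and $\xi_n$, which the original ones approach geometrically fast. The ergodic theorem gives the limit $I=\EE\xi_n\xi_n^t$.

Suppose that $h^tIh=0$. Then almost surely the derivative in the direction $h$ of the predictive density $\sum_j\pi_n(j)f_{n,j}$ vanishes identically in $Y_n$. Since $U_{n-1}$ has a density, (C2) shows that the $m$ Gaussian components are almost surely distinct. These components and their first derivatives in mean and scale are then linearly independent. Hence $h$ has no component in $b$, $\sigma$ or $\rho$, and $\nabla\pi_n[h]=0$ for all $n$. Differentiating (\ref{filter}) gives $\sum_i\pi_n(i)f_{n,i}\nabla a_{ij}[h]=0$. Linear independence now gives $h=0$.

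In case III, note that if $w_{n-1}$ is a vertex of the simplex, then $\pi_n$ is the corresponding row of $A'$, whatever $\pi_{n-1}$ is. So if $n-1$ and $n$ are clear, (\ref{clear}) gives
$$\xi_n=\nabla_\eta\log(a'_{X_{n-1}X_n}f_{n,X_n})+o(1)$$
uniformly in $n$. The other $o_P(N)$ times contribute $o_P(N)$, by H\"older's inequality. The limit is thus the information of a positive Markov chain and $m$ Gaussian samples, which is positive definite.\cqd

\subsection{Consistency}
We shall use the identity
\begin{equation}\label{lc}
l^c(\eta',\rho')-l^c(\eta',\rho)=\sum_i\frac1{\sigma_i'^2}\Big\{h_{\rho_i}^t\Big(\sigma_iS_i-h_{b_i}\sum_{X_n=i}U_{n-1}\Big)-\frac12h_{\rho_i}^tG_ih_{\rho_i}\Big\}.
\end{equation}

\begin{prop}\label{consistent}
Let $\psi=\psi_0+h$ be a random element of $\Psi$ with $l(\psi)\ge l(\psi_0)$. After relabelling, $h=o_P(1)$ and $h_\rho=o_P(\tau_N)$.
\end{prop}

\pf \emph{The slopes in cases II and III.} We have $l(\psi)\le CN-c\sum\min_jr_{n,j}^2$ and $l(\psi_0)\ge-C\sum\be_n^2$. Therefore
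$$\lambda_N\max_i\min_j|\rho'_j-\rho_i|^2\le\sum\min_j\big((\rho_j'-\rho_{X_n})^tU_{n-1}\big)^2=O_P(N).$$
The $\rho_i$ are distinct, so after relabelling $|h_\rho|^2=O_P(N/\lambda_N)=o_P(\tau_N^2)$.

\emph{All parameters in cases I and II.} The stationary version of $\ell_n(\psi)$ is continuous in $\psi$, bounded above, and integrable at $\psi_0$. It differs from $\ell_n$ by at most $C\theta^n$, uniformly on $\Psi$. Wald's compactness argument, which allows the expectation $-\infty$, shows that $\psi$ approaches the set of maximizers of its expectation.

At such a maximizer the predictive mixture almost surely equals the true one. Finite Gaussian mixtures are identifiable, so one permutation matches the components on a set of values of $U_{n-1}$ of positive Lebesgue measure. After relabelling, the triples in (C2) agree, and hence so do the filters. Then (\ref{filter}) gives $\sum_i\pi_n(i)f_{n,i}(a'_{ij}-a_{ij})=0$, so $A'=A$.

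\emph{The remaining parameters in case III.} By Lemma \ref{design}e, $h_\rho$ is w.h.p.\ smaller than any fixed power of $1/N$. Also $|U_{n-1}|$ is at most a fixed power of $N$ at the times that are not clear. So $\ell_n-\log(a'_{X_{n-1}X_n}f_{n,X_n})$ is $O(\be_n^2)$ at every time $n\ge2$, and it is $o(1)$ when $n-1$ and $n$ are clear. The sum of these differences is $o_P(N)$, at both $\psi$ and $\psi_0$.

Complete the square in (\ref{lc}). By Lemmas \ref{design}b and \ref{decouple}, that expression is bounded above by $o_P(N)$. The law of large numbers now gives
$$0\le N^{-1}(l(\psi)-l(\psi_0))\le-K(\eta')+o_P(1),$$
where $K$ is the Kullback--Leibler rate with observed regimes and known slopes. It is continuous and vanishes only at $\eta$.\cqd

\subsection{Quadratic expansion}
Let $W_N=\Delta_N$ in case I, and $W_N=(\Delta_N,Z_N)$ otherwise.

\begin{prop}\label{expand}
Let $\epsilon_N\to0$. Uniformly over $|h|\le\epsilon_N$ with $|h_\rho|\le c_0\tau_N$,
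$$l(\psi_0+h)-l(\psi_0)=h^tJ^{1/2}W_N-\tfrac12h^tJh+o_P(1+h^tJh).$$
In cases II and III we also have, at $\psi_0$,
\begin{equation}\label{Rsmall}
\nabla_\rho R=o_P(\sqrt{\lambda_N}),\qquad\nabla_\rho^2R=o_P(\lambda_N).
\end{equation}
\end{prop}

\pf In case I, the right side of (\ref{taylor}) is at most $C|h|^2\sum\be_n^6V_n^2\min(1,\epsilon_N\be_n^3V_n)$. By the ergodic theorem this is $o_P(N|h|^2)$. The Taylor remainder of $l^c$ is $O_P(N|h|^3)$, and Lemma \ref{regular} concludes.

In cases II and III, let $\Omega_N=\{\sum V_n^2\le v_N\}$. This event depends only on $Y$. Since $\eps_n$ is independent of $V_1,\ldots,V_n$,
\begin{equation}\label{stop}
\EE\Big(\one_{\Omega_N}\sum\be_n^6V_n^2\Big)\le\EE\sum\be_n^6V_n^2\,\one\{V_1^2+\cdots+V_n^2\le v_N\}\le Cv_N .
\end{equation}
Hence $\sum\be_n^6V_n^2=o_P(\lambda_N)$. By (\ref{hess}), $\nabla_\rho^2R=o_P(\lambda_N)$ and $\nabla_\eta\nabla_\rho R=o_P(\sqrt{N\lambda_N})$.

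For the gradient we use the missing information identity \cite{Lou}. The posterior probability of the path $X$ is $e^{-R}$ times a factor that does not depend on the slopes. Differentiating its total mass twice gives $\EE(\nabla_\rho R\,\nabla_\rho R^t|Y)=\EE(\nabla^2_\rho R|Y)$. By (\ref{hess}) and (\ref{stop}), $\EE(\one_{\Omega_N}|\nabla_\rho R|^2)\le Cv_N$. This proves (\ref{Rsmall}).

The right side of (\ref{taylor}) is at most
$$C|h_\eta|^3\sum\be_n^9+C|h_\rho|^2\sum\be_n^6V_n^2=o_P(h^tJh).$$
So, up to the stated error, $R$ equals its second order Taylor polynomial in $\eta$ alone. The same is true of $l^c(\eta',\rho)$. By Lemma \ref{regular} these two terms give the $\eta$ part of the expansion. By Lemmas \ref{design}b and \ref{decouple}, (\ref{lc}) equals $h_\rho^tJ_\rho^{1/2}Z_N-\frac12h_\rho^tJ_\rho h_\rho+o_P(1+h^tJh)$.\cqd

\subsection{Convergence}
It remains to find the joint law of $\Delta_N$ and $Z_N$. We use an asymptotic form of Basu's argument \cite{Bas}.

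\begin{lema}\label{basu}
In cases II and III, let $L_0\subset L_1$ be fixed subspaces of $\RR^{mp}$, and let $P_{N,k}$ be the orthogonal projection onto $J_\rho^{1/2}L_k$. Let $T_N$ be either $Z_N$ or $|P_{N,1}Z_N|^2-|P_{N,0}Z_N|^2$. Then $(\Delta_N,T_N)\Rightarrow(\Delta,T)$ with $\Delta$ and $T$ independent. The law of $T$ is $\mathcal N(0,\Id)$ for the first choice and $\chi^2_{\dim L_1-\dim L_0}$ for the second.
\end{lema}

\pf By Lemma \ref{decouple}, $P_{N,k}$ differs by $o_P(1)$ from the projection onto $\tilde J^{1/2}L_k$, which is independent of $\tilde Z$. So $T_N$ has the stated limit law under $\PP_{N,t}$, for every $t$.

Next we replace $T_N$ by a function of $Y$ alone. Let $J'=-\nabla_\rho^2l(\psi_0)$. By (\ref{Rsmall}), $J'$ is positive definite w.h.p.\ and
$$\|J'^{1/2}-J_\rho^{1/2}\|\le\|J'-J_\rho\|^{1/2}=o_P(\sqrt{\lambda_N}).$$
Replace $J_\rho$ by $J'$ and $Z_N$ by $J'^{-1/2}\nabla_\rho l(\psi_0)$. This changes $T_N$ by $o_P(1)$ under $\PP_{N,0}$, and hence under $\PP_{N,t}$ by contiguity.

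Let $(\Delta,T)$ be a subsequential limit under $\PP_{N,0}$. Proposition \ref{expand} and Le Cam's third lemma, applied to the laws of $Y$, give
$$\EE\big(e^{s^t\Delta-|s|^2/2}F(T)\big)=\EE F(T)$$
for every $s$ and every bounded continuous $F$. As $\Delta$ is standard normal, uniqueness of Laplace transforms gives $\EE(F(T)|\Delta)=\EE F(T)$.\cqd

\noindent{\bf Proof of Theorem \ref{main}:} By Proposition \ref{consistent}, $\hat h=\hat\psi-\psi_0$ lies w.h.p.\ in the range of Proposition \ref{expand}, if $\epsilon_N\to0$ slowly enough. So does $J^{-1/2}W_N$, by Lemma \ref{design}a. Comparing $l(\hat\psi)$ with $l(\psi_0)$ gives $J^{1/2}\hat h=O_P(1)$. Comparing it with $l(\psi_0+J^{-1/2}W_N)$ then gives
$$J^{1/2}\hat h=W_N+o_P(1).$$
Lemmas \ref{regular} and \ref{basu} yield i). Part iii) follows from i) and Lemma \ref{design}d,e.

For ii), note that $\max_n\alpha_n(\hat h)=o_P(1)$. This follows from the moment bound in case I and from (\ref{stop}) otherwise. So (\ref{zder}) holds on the whole segment from $\psi_0$ to $\hat\psi$. With Lemma \ref{forget} it gives, uniformly in $g$,
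$$|(\nabla^2R(\hat\psi)-\nabla^2R(\psi_0))[g,g]|\le C\max_n\alpha_n(\hat h)\sum\alpha_n(g)^2=o_P(g^tJg).$$
Direct differentiation, using (\ref{lc}), gives the same conclusion for $l^c$. At $\psi_0$, Lemmas \ref{design}b, \ref{decouple} and \ref{regular} and the bounds on $\nabla^2R$ give $-\nabla^2l[g,g]=(1+o_P(1))\,g^tJg$. This proves the first claim of ii).

We may therefore replace $\hat J$ by $J$ in the $t$-ratios. For a coordinate of $\beta$ the result follows from i). For a slope in case II or III, with coordinate vector $u$, the ratio is
$$\frac{\langle J_\rho^{-1/2}u,Z_N\rangle}{|J_\rho^{-1/2}u|}+o_P(1)=\frac{\langle\tilde J^{-1/2}u,\tilde Z\rangle}{|\tilde J^{-1/2}u|}+o_P(1).$$
The last fraction is standard normal.\cqd

\section{Hypothesis test}
A \emph{linear hypothesis} $\mathcal H$ is the product of an affine subspace for $\eta$ and an affine subspace for $\rho$. We require that any relabelling which sends $\psi_0$ into $\mathcal H$ leaves $\mathcal H$ invariant. This says that there is no ambiguity about which regimes the hypothesis concerns.

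\begin{teor}\label{wilks}
Under the assumptions of Theorem \ref{main}, let $\mathcal H_0\subset\mathcal H_1$ be linear hypotheses with $\psi_0\in\mathcal H_0$. In each of the cases I, II and III,
$$2\Big(\max_{\mathcal H_1\cap\Psi}l-\max_{\mathcal H_0\cap\Psi}l\Big)\Rightarrow\chi^2_{\dim\mathcal H_1-\dim\mathcal H_0}.$$
\end{teor}

\pf Proposition \ref{consistent} applies to the maximizer over $\mathcal H_k\cap\Psi$, and w.h.p.\ the relabelling keeps it in $\mathcal H_k$. The two comparisons made in the proof of Theorem \ref{main} give
$$2\big(\max_{\mathcal H_k\cap\Psi}l-l(\psi_0)\big)=|\bar P_{N,k}W_N|^2+o_P(1),$$
where $\bar P_{N,k}$ projects onto $J^{1/2}(\mathcal H_k-\psi_0)$. In case I this projection is fixed, and Lemma \ref{regular} applies. Otherwise it is the direct sum of a fixed projection acting on $\Delta_N$ and a projection $P_{N,k}$ acting on $Z_N$. Lemma \ref{basu} concludes.\cqd

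A common variance, as in \cite{RR}, can be imposed through $\mathcal H_1$. The test of a hidden Markov model against AR-MR considered there is the hypothesis $\rho=0$, which belongs to case I.

The theorem also covers the hypothesis $\phi_1(1)=0$ of a unit root in one regime. If (C3) holds and no other regime has the root $1$, the statistic tends to $\chi^2_1$, whether the other regimes are stable or explosive. For $p=1$ and $m=2$ the only slopes excluded are $\rho_2=\pm1$.

\appendix
\section{Proof of Lemma 1}
Because $a_{ij}\ge\delta$, the law of the future of $X$ given its past has a density between two positive constants with respect to the law of $X$, and also with respect to the stationary law. We use this throughout.

\subsection{The semigroup}
\emph{For $p\ge2$, the $B_i$ generate a strongly irreducible proximal semigroup.} The argument uses rank one differences, as in the theory of hypergeometric groups \cite{BH}. The two properties together depend only on the Zariski closure (\cite{GM}; see \cite[Section 1]{GL}), so we may work with the generated group.

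The matrices $B_i-B_j$ have range in $\RR e$, and $e$ is a cyclic vector for $B_1$. A proper nonzero invariant subspace cannot contain $e$, so all $B_i$ agree on it and share an eigenvalue. This contradicts (C3b). The group is thus irreducible.

By (C3a), some $T=B_iB_j^{-1}=\Id+ew^t$ has $|\det T|=|1+w^te|>1$. This element is proximal.

Suppose that a proper nonzero subspace has a finite orbit $L_1,\ldots,L_d$, and take it of minimal dimension. Then $d\ge2$, the $L_a$ span $\RR^p$, and they meet pairwise in $0$. Some power $T^k=\Id+c'ew^t$, $c'\ne0$, preserves each of them. So one of them, say $L_1$, contains $e$, and all the others lie in $w^\perp$. The subspace $L_1\cap\sum_{a>1}L_a$ has a finite orbit and is smaller than $L_1$, so it is $0$. By transitivity the sum of the $L_a$ is direct.

Any $T'=B_{i'}B_{j'}^{-1}$ preserves $\RR e$, and hence $L_1$. For $u\in L_a$ with $a>1$ we then have $T'u-u\in\RR e\cap w^\perp=0$. Thus all $B_i$ induce the same permutation of the $L_a$, which must be a $d$-cycle. Every $\phi_i(z)=\det(\Id-zB_i)$ is then a polynomial in $z^d$, contrary to (C3c).

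\medskip
\emph{There is a word $\omega=\omega_1\ldots\omega_{|\omega|}$ such that}
\begin{equation}\label{word}
\lambda_N\ge c\sum_{n\le N-|\omega|}\zeta_n-C\sum\be_n^2,\qquad\zeta_n=|U_n|^2\,\one\{X_{n+1}\ldots X_{n+|\omega|}=\omega\}.
\end{equation}
It suffices to find $\omega$ such that, for every $i$ and all unit vectors $u,v_1,\ldots,v_m$,
$$\sum_{k:\ \omega_{k+1}=i}\min_j\,(v_j^tB_{\omega_k}\cdots B_{\omega_1}u)^2>0 .$$
Indeed, compactness makes this bound uniform, the intercepts and the noise produce the last term of (\ref{word}), and each time lies in at most $|\omega|$ occurrences of $\omega$.

If $p=1$, list all regimes, ending with the one of slope zero if there is one. If $p\ge2$, fix $i$. The points $(u,v_1,\ldots,v_m)$ where the sum vanishes form a real algebraic set. The semigroup orbit of a nonzero vector lies in no finite union of hyperplanes, because the smallest finite union of subspaces containing it is invariant. So any given point can be removed from the algebraic set by extending $\omega$. A strictly decreasing chain of algebraic sets is finite, so finitely many extensions make the set empty. Repeat this for each $i$.

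\subsection{Independent blocks}
Generate $X$ as follows. Time $1$ is \emph{fresh}, and each later time is fresh independently with probability $q=m\delta/2$. At a fresh time the state is drawn uniformly. At other times it is drawn from the kernel $(a_{ij}-\delta/2)/(1-q)$.

The fresh times begin i.i.d.\ blocks of geometric length. Over the $k$th block, $U$ is transformed by an affine map $u\mapsto M_ku+Q_k$. Every word is a possible block. So for $p\ge2$ the standing hypotheses of Proposition \ref{quoted} hold for the $M_k$ and for their transposes, with $\gamma_M=\gamma/q$.

\subsection{Case II}
Let $U$ have the stationary law and let $\Gamma=\sum_{n\ge0}\|\Pi_{0,n}\|^2$. We first show that, for $x\ge1$,
\begin{gather}
cx^{-\kappa}\le\PP(|U|>x)\le Cx^{-\kappa},\qquad\PP(\Gamma>x^2)\le Cx^{-\kappa},\label{tail}\\
\lim_{\tau\to0}\limsup_{x\to\infty}x^\kappa\,\PP(|U|>x,\ U\mbox{ is not $\tau$-separated})=0.\label{cone}
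\end{gather}

In the two-sided stationary construction, $U_0$ is independent of the event that time $1$ is fresh. So $U$ has the law of $\sum_kM_1\cdots M_{k-1}Q_k$. The probability that a block is a given word of length $n$ is at most $(1-\delta/2)^{n-1}$ times the probability that $X$ begins with that word. Since $\Lambda(\kappa)=0$, the moment conditions of Proposition \ref{quoted}iii hold for small $t$. The Gaussian noise excludes a fixed point. Next,
$$\sum_{k\ge1}\EE\|P_k\|^s=q\sum_{n\ge1}\EE\|\Pi_{0,n}\|^s .$$
Both sequences are submultiplicative up to a constant. Hence $\lim_k(\EE\|P_k\|^s)^{1/k}<1$ exactly when $\Lambda(s)<0$. By continuity this limit equals $1$ at $s=\kappa$.

For $p\ge2$, Proposition \ref{quoted}iii now gives the claims on $U$. It also applies, with transposed matrices, to $\sum_n\Pi_{0,n}^tg_n$, where the $g_n$ are independent standard normal vectors. Given $X$, this is a centred Gaussian vector with mean square at least $\Gamma$. This gives the claim on $\Gamma$.

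For $p=1$, (\ref{cone}) is trivial. The upper bounds follow in the same way from the scalar tail theorem applied to $(|M_k|,|Q_k|)$; see \cite{Kes,Gol}, and \cite{Gri} for the lattice case. For the lower bound, $U$ is conditionally Gaussian given the regimes, with standard deviation at least $\delta\sup_k|M_1\cdots M_k|$. By Cram\'er's estimate for the maximum of a random walk, this supremum exceeds $x$ with probability at least $cx^{-\kappa}$.

\medskip
\emph{Upper bounds.} Suppose that nonnegative variables $\xi_n$, possibly depending on $N$, satisfy $\PP(\xi_n>x)\le ax^{-\kappa/2}$ for $x\ge x_0$. Truncation at $tc_N$ and Markov's inequality give
\begin{equation}\label{trunc}
\limsup_N\PP\Big(\sum\xi_n>tc_N\Big)\le Cat^{-\kappa/2},\qquad t>0 .
\end{equation}
With (\ref{tail}) this shows $\sum|U_{n-1}|^2=O_P(c_N)$. With (\ref{cone}), $N=o(c_N)$ and a diagonal argument, it gives $\tau_N$ and $v_N=o(c_N)$ such that $\sum V_n^2\le v_N$ w.h.p.

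Choose $K_N\to\infty$ with $NK_N^2=o(c_N)$. The $s_n$ are bounded in $L^s$ for small $s>0$, so $\max_r\PP(r\in H)\to0$. The event $\{r\in H\}$ depends on the regimes before $r$, and $\Pi_{r,n}$ on those after $r$. Thus (\ref{trunc}) applies to $\one_H(r)\sum_{n\ge r}\|\Pi_{r,n}\|^2$ with $a$ arbitrarily small. Hence $\Xi_N=o_P(c_N)$.

\medskip
\emph{Lower bound.} We show that $c_N/\lambda_N=O_P(1)$, working under stationarity. For a large integer $L$ put $x=L^{2/\kappa}$ and $y_n=\min(|U_n|^2,x)$. By (\ref{tail}), $\EE y_0$ and $\EE\min(\zeta_0,x)$ are both of order $c_L/L$.

Write $U_k=\Pi_{0,k}U_0+U_k'$, where $U'$ is the process restarted from $0$. Conditioning on $|U_0|\le1$ changes the law of $U'_k$ by a bounded factor. So (\ref{tail}) gives $\PP(|U'_k|>y)\le Cy^{-\kappa}$, uniformly in $k$. Fix $0<s<\kappa$. Since $\Lambda(s)<0$ and $\min(y^2,x)\le y^sx^{1-s/2}$,
$$\EE(y_k\,|\,X_0,U_0)\le Cc_L/L+C\theta^kx^{1-s/2}|U_0|^s .$$
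Also $\EE(y_0|U_0|^s)\le Cx^{1+(s-\kappa)/2}$ by (\ref{tail}). Therefore
$$\EE\Big(\sum_{n\le L}y_n\Big)^2\le Cc_L^2+CLx^{2-\kappa/2}\le Cc_L^2 .$$
The Paley--Zygmund inequality gives $\PP(\sum_{n\le L}\zeta_n\ge c\,c_L)\ge c$.

Replacing $U$ by $U'$ changes the square root of this sum by at most $\Gamma^{1/2}|U_0|=O_P(1)$. So for large $L$ the same bound holds for the restarted process, with smaller constants, and even conditionally on the past. Cut $\{1,\ldots,N\}$ into a fixed number $k$ of equal pieces and restart in each. With probability at least $1-(1-c)^k-o(1)$, some piece contributes at least $c\,c_{N/k}$ to $\sum\zeta_n$. As $k$ is arbitrary, (\ref{word}) gives the claim. This proves a), c) and d).

For b), the Cauchy--Schwarz inequality gives
\begin{equation}\label{lever}
\Big|G_i^{-1/2}\sum_{n\in D}U_{n-1}\Big|\le\sqrt{\#D}\qquad\mbox{for every }D\subset\{n\le N:X_n=i\}.
\end{equation}
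Apply this to the times with $|U_{n-1}|>K$, whose frequency is small for large $K$. The other times contribute at most $NK/\sqrt{\lambda_N}=o_P(\sqrt N)$.

\subsection{Case III}
All $B_i$ are now invertible, also for $p=1$. The letter $a$ denotes a large constant that may increase from line to line. We claim that w.h.p., for all $0\le k\le r\le n\le N$ and all $v=\rho_i-\rho_j$ with $i\ne j$,
\begin{equation}\label{nocancel}
\|\Pi_{k,n}\|\ge N^{-a}\|\Pi_{r,n}\|\,\|\Pi_{k,r}\|,\qquad|\Pi_{r,n}^tv|\ge N^{-a}\|\Pi_{r,n}\| .
\end{equation}
This is trivial for $p=1$. For $p\ge2$, apply Proposition \ref{quoted}i to the $M_k$ and to their transposes, with $j=C\log N$ and with basis vectors as starting points. For each $k$ and each unit vector $u$, it shows that $|P_ku|$ and $|P_k^tu|$ exceed $N^{-a}\|P_k\|$ with probability at least $1-N^{-10}$. For $k<j$ the same conclusion follows from the moment of $\bar M$.

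Outside an event of probability $N^{-10}$, the first $N$ blocks have length at most $C\log N$. Then $\Pi_{0,n}=TP_k$, where $T$ is the product over an initial part of block $k+1$ and $\|T^{\pm1}\|\le N^a$. For each value of $k$ and of the length of this part, $T$ is independent of $P_k$. A union bound over these $O(N^2)$ values transfers the two estimates to $\Pi_{0,n}$. They then hold for $\Pi_{r,n}$ conditionally on $X_1,\ldots,X_r$. Take for $u$ the direction of $v$, or that of a longest image of a unit vector under $\Pi_{k,r}$. A union bound over $(k,r,n)$ proves (\ref{nocancel}).

\medskip
\emph{Growth.} Let $L_n=\log\|\Pi_{0,n}\|$ and $s^*=\max_{n\le N}s_n$. By (\ref{nocancel}), w.h.p.\ and uniformly in $n\le N$,
$$\log s_n=L_n-\min_{r\le n}L_r+O(\log N).$$
If $\gamma>0$, it follows that $N^{-1}\log s_{\lfloor Nt\rfloor}\to\gamma t$ uniformly on $[0,1]$, in probability.

If $\gamma=0$, Proposition \ref{quoted}ii and the law of large numbers for the block lengths give $N^{-1/2}L_{\lfloor Nt\rfloor}\Rightarrow\varsigma\mathcal B_t$ with $\varsigma>0$. For $p=1$ this is Donsker's theorem, and the variance is positive because some $|\rho_i|\ne1$. By L\'evy's identity, $N^{-1/2}\log s_{\lfloor Nt\rfloor}\Rightarrow\varsigma|\mathcal B_t|$ as a process.

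Both limit paths spend zero time at $0$ and at their maximum. Hence, for every fixed $a'$, we have $s^*>N^{a'}$ w.h.p.\ and
\begin{equation}\label{occupation}
\#\{n\le N:\ s_n\le N^{a'}\ \mbox{ or }\ s_n\ge N^{-a'}s^*\}=o_P(N).
\end{equation}

\emph{Size and direction of $U_n$.} For $r\ge p$, the last $p$ noises enter $U_r$ through a triangular matrix with bounded inverse. So $\mathrm{Cov}(U_r|X)\ge c\,\Id$. Given $X$, the variable $v^tU_n$ is therefore Gaussian with variance at least $c\max_{p\le r\le n}|\Pi_{r,n}^tv|^2$. By (\ref{nocancel}), the bound on a Gaussian density and a union bound, w.h.p.
\begin{equation}\label{size}
N^{-a}s_n\le|v^tU_n|,\qquad|U_n|\le N^2s_n,\qquad p\le n\le N .
\end{equation}
So all times $n>p$ are separated for $\tau_N=N^{-a-2}$, and we may take $v_N=N^2\tau_N^{-2}$. By (\ref{occupation}), all but $o_P(N)$ times are clear.

W.h.p.\ the word $\omega$ occurs in every subinterval of $[1,N]$ of length $C\log N$. The ratios $s_{n+1}/s_n$ are bounded above and below. So $\omega$ follows some time $n\in[p,N-|\omega|]$ with $s_n\ge N^{-a}s^*$. By (\ref{word}) and (\ref{size}), w.h.p.
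$$N^{-a}(s^*)^2\le\lambda_N\le\sum|U_{n-1}|^2\le N^a(s^*)^2 .$$
This proves a) and e).

For b), apply (\ref{lever}) to the $o_P(N)$ times with $s_{n-1}\ge N^{-a'}s^*$. For large $a'$, each of the other times contributes at most $1/N$.

For c), let $r\in H$, so that $s_r\ge cK_N$. Summing (\ref{nocancel}) over $k\le r$ gives $s_n\ge N^{-a}\|\Pi_{r,n}\|s_r$. Hence $\|\Pi_{r,n}\|\le CN^as^*/K_N$. Taking for $K_N$ a large enough power of $N$ gives $\Xi_N=o_P(\lambda_N)$.\cqd

\section{An example}
The last simulation of \cite{RR} has $p=1$, $m=2$, $a_{11}=a_{22}=0.9$ and slopes $-0.7$ and $1.08$. Here $\gamma=\frac12\log0.756<0$, while $\Lambda(2)\ge\log(0.9\cdot1.08^2)>0$. This is case II. The index $\kappa$ is the positive root of
$$1-0.9\,(0.7^s+1.08^s)+0.8\cdot0.756^s=0,$$
so $\kappa\approx1.13$. By (\ref{tail}) the variance is infinite, and the moment condition (C7) of \cite{RR} fails. By Theorem \ref{main}, the error in the slopes has order $N^{-1/\kappa}\approx N^{-0.89}$, while the error in the other parameters has order $N^{-1/2}$.

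Replacing $-0.7$ by $-1/1.08$ gives $\gamma=0$, and replacing it by $-1$ gives $\gamma>0$. In all three versions, the usual standard errors and $\chi^2$ critical values are asymptotically correct.

\begin{thebibliography}{99}\small
\bibitem{And} T. W. Anderson. On asymptotic distributions of estimates of parameters of stochastic difference equations. {\it Ann. Math. Statist.} 30, 1959.
\bibitem{AY} H. Araki and S. Yamagami. An inequality for Hilbert--Schmidt norm. {\it Comm. Math. Phys.} 81, 1981.
\bibitem{AH} A. Aue and L. Horv\'ath. Quasi-likelihood estimation in stationary and nonstationary autoregressive models with random coefficients. {\it Statist. Sinica} 21, 2011.
\bibitem{Bas} D. Basu. On statistics independent of a complete sufficient statistic. {\it Sankhy\=a} 15, 1955.
\bibitem{BQ} Y. Benoist and J.-F. Quint. {\it Random Walks on Reductive Groups}. Springer, 2016.
\bibitem{BH} F. Beukers and G. Heckman. Monodromy for the hypergeometric function ${}_nF_{n-1}$. {\it Invent. Math.} 95, 1989.
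\bibitem{CW} N. H. Chan and C. Z. Wei. Limiting distributions of least squares estimates of unstable autoregressive processes. {\it Ann. Statist.} 16, 1988.
\bibitem{CDJ} C. Cuny, J. Dedecker and C. Jan. Limit theorems for the left random walk on $GL_d(\RR)$. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} 53, 2017.
\bibitem{deS} B. de Saporta. Tail of the stationary solution of the stochastic equation $Y_{n+1}=a_nY_n+b_n$ with Markovian coefficients. {\it Stochastic Process. Appl.} 115, 2005.
\bibitem{DF} D. A. Dickey and W. A. Fuller. Distribution of the estimators for autoregressive time series with a unit root. {\it J. Amer. Statist. Assoc.} 74, 1979.
\bibitem{DKW} T.-C. Dinh, L. Kaufmann and H. Wu. Berry--Esseen bound and local limit theorem for the coefficients of products of random matrices. arXiv:2110.09032.
\bibitem{DMR} R. Douc, \'E. Moulines and T. Ryd\'en. Asymptotic properties of the maximum likelihood estimator in autoregressive models with Markov regime. {\it Ann. Statist.} 32, 2004.
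\bibitem{FR} C. Francq and M. Roussignol. Ergodicity of autoregressive processes with Markov-switching and consistency of the maximum-likelihood estimator. {\it Statistics} 32, 1998.
\bibitem{Gol} C. M. Goldie. Implicit renewal theory and tails of solutions of random equations. {\it Ann. Appl. Probab.} 1, 1991.
\bibitem{GM} I. Ya. Goldsheid and G. A. Margulis. Lyapunov indices of a product of random matrices. {\it Russian Math. Surveys} 44, 1989.
\bibitem{Gri} A. K. Grincevi\v cius. One limit distribution for a random walk on the line. {\it Lithuanian Math. J.} 15, 1975.
\bibitem{GL} Y. Guivarc'h and \'E. Le Page. Spectral gap properties for linear random walks and Pareto's asymptotics for affine stochastic recursions. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} 52, 2016. arXiv:1204.6004.
\bibitem{HPS} S. G. Hall, Z. Psaradakis and M. Sola. Detecting periodically collapsing bubbles: a Markov-switching unit root test. {\it J. Appl. Econometrics} 14, 1999.
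\bibitem{Ham} J. D. Hamilton. A new approach to the economic analysis of nonstationary time series and the business cycle. {\it Econometrica} 57, 1989.
\bibitem{JR} S. T. Jensen and A. Rahbek. Asymptotic normality of the QMLE estimator of ARCH in the nonstationary case. {\it Econometrica} 72, 2004.
\bibitem{KS} H. Kasahara and K. Shimotsu. Asymptotic properties of the maximum likelihood estimator in regime switching econometric models. {\it J. Econometrics} 208, 2019.
\bibitem{Kes} H. Kesten. Random difference equations and renewal theory for products of random matrices. {\it Acta Math.} 131, 1973.
\bibitem{KR} V. Krishnamurthy and T. Ryd\'en. Consistent estimation of linear and non-linear autoregressive models with Markov regime. {\it J. Time Ser. Anal.} 19, 1998.
\bibitem{LM} F. Le Gland and L. Mevel. Exponential forgetting and geometric ergodicity in hidden Markov models. {\it Math. Control Signals Systems} 13, 2000.
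\bibitem{LP} \'E. Le Page. Th\'eor\`emes limites pour les produits de matrices al\'eatoires. {\it Lecture Notes in Math.} 928, 1982.
\bibitem{Lou} T. A. Louis. Finding the observed information matrix when using the EM algorithm. {\it J. Roy. Statist. Soc. B} 44, 1982.
\bibitem{PPS} D. Pouzo, Z. Psaradakis and M. Sola. Maximum likelihood estimation in Markov regime-switching models with covariate-dependent transition probabilities. {\it Econometrica} 90, 2022.
\bibitem{RR} R. R\'{\i}os and L. Rodr\'{\i}guez. Estimation in autoregressive models with Markov regime. arXiv:math/0505081, 2005.
\end{thebibliography}
\end{document}
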